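# When Vector Approximate Message Passing Computes the Exact Posterior Mean under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector approximate message passing (VAMP) approximates posterior means in generalized linear models. For mismatched models, its link with the posterior has largely rested on the replica method. We prove such a link for rotationally invariant matrices without spectral outliers, compactly supported postulated priors, and a class of smooth postulated likelihoods. The results hold along subsequences of system sizes and need neither convexity nor high temperature. Suppose that the posterior is replica symmetric, meaning that vanishing side information leaves its marginals unchanged. Then its nondegenerate limiting order parameters solve the state evolution equations and satisfy the de Almeida–Thouless (AT) condition. If state evolution converges to these parameters, VAMP converges to the exact posterior mean, even on the AT line. Without replica symmetry we prove a local counterpart. For almost every strength of Gaussian side information on a posterior sample, warm-started VAMP recovers, with high probability, the exact conditional mean after a small further observation.

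## I. Introduction

VAMP [1], [2] is a fast iterative method for approximating posterior means when the measurement matrix is rotationally invariant. In applications, the postulated prior and likelihood rarely equal those that generated the data. For this setting, Takahashi and Kabashima [3] derived state evolution (SE) equations and matched their fixed points with the replica symmetric (RS) saddle point. They also identified the microscopic instability of VAMP with the AT instability. These findings compare the algorithm with a formal replica calculation. They leave open whether that calculation describes the true posterior, and whether VAMP returns the posterior mean.

We prove three results on these questions, under the assumptions of Section II.

1. If the posterior is RS, its nondegenerate limiting order parameters are SE fixed points that are not AT unstable.
2. If, in addition, SE converges to those parameters, VAMP converges to the posterior mean. No stability hypothesis is needed.
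3. Whether or not the posterior is RS, warm-started VAMP locally tracks the exact conditional mean under Gaussian side information, at almost every strength.

Section II gives the model and Section III recalls VAMP. Section IV states the results, Section V gives an example, and Section VI concludes. The appendices contain the proofs.

### A. Additional related works

SE for finitely many iterations is rigorously known [1], [4], [5], and [5] proves the replica prediction for sufficiently strongly convex optimization. Convergence to a Gibbs mean was proved at sufficiently high temperature for orthogonally invariant Ising models [6] and matched linear regression [7]. The work [8] obtains RS overlaps and free energy under rapid mixing. These last three papers treat quadratic Hamiltonians. For nonlinear channels, even the matched Bayes risk appears as a conjecture in [9].

The closest precedent for our second result is due to Chen and Tang [10]. For the Sherrington–Kirkpatrick model, they show that Bolthausen's iteration [11] finds the magnetization if the overlap concentrates locally uniformly. For that model, Toninelli [12] proved that AT instability excludes the RS solution. Mean-field equations and stability conditions for pure states of Gaussian spin glasses appear in [13], [14].

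We borrow several ideas. Gaussian side information is Eldan's stochastic localization [15], which was combined with message passing in [16]. Stein identities were used for local fields in [17] and for SE in [18]. Lemma 1 is a uniform form of rectangular asymptotic freeness [19], proved by the standard Schwinger–Dyson argument. The final contraction argument follows the idea of [11].

## II. Setup

Let $z_0=Ax_0\in\mathbb R^M$, and let $y\in\mathbb R^M$ depend on $A$ only through $z_0$. We take $M/N\to\delta\in(0,\infty)$ and also write $\delta$ for $M/N$. The postulated posterior is

$$\pi(dx)=Z_0^{-1}e^{H(x)}\prod_{i=1}^Np(dx_i),\qquad H(x)=\sum_{\mu=1}^M\ell\big(y_\mu,(Ax)_\mu\big).\tag{1}$$

The inverse temperature $\beta<\infty$ is absorbed into $p$ and $\ell$. We assume the following throughout.

- **Matrix.** $A=USV^\top$, where $U,V$ are Haar orthogonal, $U,S,V,x_0$ are independent, and $\|S\|\le C$. The spectral law of $W=A^\top A$ converges in probability to the law of a variable $\lambda$ with $\mathbb E_\lambda\lambda>0$. Its extreme eigenvalues converge to the endpoints $\lambda_\pm$ of the support.
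- **Data.** The empirical laws of $x_0$ and $(z_0,y)$ converge in probability, in the Wasserstein distance $W_2$, to deterministic laws. We write $T_x=\mathbb Ex_0^2>0$. The limit of $z_0$ is $\mathcal N(0,T_z)$ with $T_z=T_x\mathbb E_\lambda\lambda/\delta$.
- **Postulated model.** The finite measure $p$ has compact support and is not a point mass. Also $\ell(y,z)=-\frac\kappa2(z-y)^2+\psi(y,z)$, where $\kappa\ge0$ and the first three $z$-derivatives of $\psi$ are bounded and jointly continuous.

This allows discrete priors, and Gaussian, logistic and Student likelihoods. No relation between the actual and postulated models is assumed.

We write $(v,v')$ for the inner product divided by the dimension. Likewise, $\overline{\rm tr}$ is the normalized trace and ${\rm avg}$ is the coordinate average.

## III. Vector approximate message passing

For $\alpha\in\{x,z\}$, the denoiser $g_\alpha(h,Q)$ is the mean of

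$$\nu_x(dx\,|\,h,Q)\propto e^{hx-Qx^2/2}p(dx),\qquad \nu_z(dz\,|\,h,Q)\propto e^{hz-Qz^2/2+\ell(y,z)}dz.\tag{2}$$

Its derivative $g'_\alpha$ in $h$ is the variance. One iteration of VAMP consists of four steps.

1. Set $\hat\alpha_1=g_\alpha(h_{1\alpha},Q_{1\alpha})$ and $\chi_{1\alpha}={\rm avg}\,g'_\alpha$.
2. Set $h_{2\alpha}=\hat\alpha_1/\chi_{1\alpha}-h_{1\alpha}$ and $Q_{2\alpha}=1/\chi_{1\alpha}-Q_{1\alpha}$.
3. With $K=Q_{2x}I+Q_{2z}W$, set $\hat x_2=K^{-1}(h_{2x}+A^\top h_{2z})$, $\hat z_2=A\hat x_2$, $\chi_{2x}=\overline{\rm tr}K^{-1}$ and $\chi_{2z}=\overline{\rm tr}(AK^{-1}A^\top)$.
4. Update $h_{1\alpha}\leftarrow\hat\alpha_2/\chi_{2\alpha}-h_{2\alpha}$ and $Q_{1\alpha}\leftarrow1/\chi_{2\alpha}-Q_{2\alpha}$.

The SE of [3] evolves $\theta=(Q_{j\alpha},\hat m_{j\alpha},\hat\chi_{j\alpha})_{j,\alpha}$. Its factorized part takes $h_{1\alpha}=\hat m_{1\alpha}\alpha_0+\hat\chi_{1\alpha}^{1/2}\xi$, with $\xi$ an independent standard normal. It returns $\chi_\alpha=\mathbb Eg'_\alpha$, $m_\alpha=\mathbb E\alpha_0g_\alpha$ and $q_\alpha=\mathbb Eg_\alpha^2$. For each $\alpha$, messages are passed by

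$$Q_1+Q_2=\frac1\chi,\qquad \hat m_1+\hat m_2=\frac m{T\chi},\qquad \hat\chi_1+\hat\chi_2=\frac{q-m^2/T}{\chi^2}.\tag{3}$$

Put $K_\lambda=Q_{2x}+\lambda Q_{2z}$, and define $\hat m_\lambda,\hat\chi_\lambda$ in the same way. The Gaussian part returns

$$\chi_x=\mathbb E_\lambda\frac1{K_\lambda},\qquad m_x=T_x\mathbb E_\lambda\frac{\hat m_\lambda}{K_\lambda},\qquad q_x=\mathbb E_\lambda\frac{\hat\chi_\lambda+T_x\hat m_\lambda^2}{K_\lambda^2}.\tag{4}$$

The $z$ versions have an extra factor $\lambda/\delta$ inside each expectation. We call parameters *nondegenerate* if $K_\lambda>0$ on $[\lambda_-,\lambda_+]$ and $Q_{1z}+\kappa>0$.

Let $\zeta_j=\mathbb E_\lambda[\lambda^j/K_\lambda^2]$ and $a_\alpha=\mathbb E(g_\alpha')^2/\chi_\alpha^2-1$. Define

$$B=\begin{pmatrix}\zeta_0/\chi_x^2-1&\zeta_1/\chi_x^2\\ \zeta_1/(\delta\chi_z^2)&\zeta_2/(\delta\chi_z^2)-1\end{pmatrix},\qquad \mathcal M=B\,{\rm diag}(a_x,a_z).\tag{5}$$

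The off-diagonal entries of $B$ are positive. The diagonal entries are nonnegative, by Cauchy–Schwarz and $\mathbb P(\lambda>0)\le\delta$. Let $\rho$ be the spectral radius of $\mathcal M$. The microscopic, or AT, instability of [3] is the condition $\rho>1$.

## IV. Analysis

### A. States and replica symmetry

Draw $x\sim\pi$ and observe $b(t)=tx+\mathsf B(t)$, where $\mathsf B$ is an independent Brownian motion in $\mathbb R^N$. Let $\mathcal F_t$ be generated by $A,x_0,y$ and the observations up to time $t$. Given $\mathcal F_t$, the law of $x$ is the *state*

$$\pi_t(dx)=Z_t^{-1}e^{H(x)+b(t)\cdot x-t\|x\|^2/2}\prod_ip(dx_i).\tag{6}$$

VAMP for $\pi_t$ uses the denoiser $g_x(h+b(t),Q+t)$. We write $\langle\cdot\rangle_t$ for averages over independent replicas $x^1,x^2,\dots$ from $\pi_t$.

With $X=(x,Ax)\in\mathbb R^{N+M}$, define the overlap

$$R=\frac1N\sum_j\Big[X_j^1X_j^2+e^{-(X_j^1-X_j^2)^2/2}\Big],\qquad r_N(t)=\mathbb E\langle R\rangle_t.\tag{7}$$

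If $D\omega$ is the standard Gaussian measure, then

$$Nr_N(t)=\mathbb E\|\langle X\rangle_t\|^2+\int\mathbb E\|\langle e^{i\omega X}\rangle_t\|^2D\omega .$$

Thus $r_N$ is bounded and nondecreasing, and its increments measure the change in the marginals. By Helly's theorem, every sequence of sizes has a subsequence on which $r_N\to r$ pointwise. **All statements refer to such a subsequence.**

Call $t\ge0$ *regular* if $r$ is right-continuous at $t$. All but countably many times are regular. **The posterior is RS if $0$ is regular.**

Exponential concentration of $R$ under $\pi\otimes\pi$ implies RS. Indeed, given $(A,y)$, the law of two replicas of the random state $\pi_t$ has relative entropy at most $I(x;b(t))\le CtN$ with respect to $\pi\otimes\pi$. An event of $\pi\otimes\pi$-probability $e^{-cN}$ therefore has probability at most $Ct/c+o(1)$ under that law. In particular, a dimension-free log-Sobolev inequality suffices.

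Set $z=Ax$, $u=\partial_z\ell(y,z)$ and $w=A^\top u$. Hats denote means under $\pi_t$, and tildes denote fluctuations, as in $\tilde x=x-\hat x$. Put $\chi_\alpha=\langle(\tilde\alpha,\tilde\alpha)\rangle_t$ and $\gamma=\langle(\tilde x,\tilde w)\rangle_t$. The *messages of $\pi_t$* are

$$\begin{aligned}Q_{1x}&=-\frac\gamma{\chi_x},&Q_{2x}&=\frac{1+\gamma}{\chi_x},&Q_{1z}&=\frac{\delta+\gamma}{\delta\chi_z},&Q_{2z}&=-\frac\gamma{\delta\chi_z},\\ h_{1x}&=Q_{1x}\hat x+\hat w,&h_{2x}&=Q_{2x}\hat x-\hat w,&h_{1z}&=Q_{1z}\hat z-\hat u,&h_{2z}&=Q_{2z}\hat z+\hat u.\end{aligned}\tag{8}$$

They satisfy $h_{1\alpha}+h_{2\alpha}=\hat\alpha/\chi_\alpha$ and $K\hat x=h_{2x}+A^\top h_{2z}$ exactly.

### B. The replica symmetric phase

The order parameter $\theta_N$ of the true posterior consists of the $Q_{j\alpha}$ at $t=0$ and

$$\hat m_{j\alpha}=\frac{(h_{j\alpha},\alpha_0)}{(\alpha_0,\alpha_0)},\qquad \hat\chi_{j\alpha}=\frac{(h_{j\alpha}-\hat m_{j\alpha}\alpha_0,\hat\alpha)}{\chi_\alpha}.\tag{9}$$

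Through (3), it determines the posterior variance, $(\hat x,x_0)$ and $(\hat x,\hat x)$.

**Theorem 1.** *Suppose that the posterior is RS. Then $\theta_N$ is tight. Each limit in distribution is almost surely either degenerate or an SE fixed point with $\rho\le1$.*

*Degeneracy is impossible if $\delta<1$ and either $\ell$ is concave in $z$ or $\mathbb E_\lambda[1/(\lambda_+-\lambda)]=\infty$.*

The last condition covers row-orthogonal matrices with $\delta<1$, for every admissible likelihood. When degeneracy is excluded, instability of all nondegenerate SE fixed points forces the true posterior to break replica symmetry.

A *cold start* is an initialization $h_{1\alpha}^{(1)}=\hat m^{(1)}_{1\alpha}\alpha_0+(\hat\chi^{(1)}_{1\alpha})^{1/2}\xi_\alpha$, with deterministic scalars and independent standard Gaussian vectors $\xi_\alpha$. It includes $h_1^{(1)}=0$.

**Theorem 2.** *Suppose that the posterior is RS and that $\theta_N$ converges in probability to a deterministic nondegenerate $\theta$. Run VAMP from a cold start whose SE trajectory is nondegenerate and converges to $\theta$. Then, for every $\varepsilon>0$,*

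$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\frac1N\big\|\hat x_1^{(k)}-\langle x\rangle_0\big\|^2>\varepsilon\Big)=0.$$

Thus, in the RS phase, agreement of finitely many scalars forces agreement of the whole vectors. This includes the critical case $\rho=1$. By Theorem 1, the hypothesis on $\theta_N$ is automatic if degeneracy is excluded and $\theta$ is the only nondegenerate SE fixed point with $\rho\le1$.

### C. VAMP without replica symmetry

For a state, define $\rho$ by (5), using its messages and empirical averages.

**Theorem 3.** *The following hold for Lebesgue-almost every $s>0$, with no RS assumption.*

*(a) The messages of $\pi_s$ are nondegenerate with probability tending to one. Step 3 of VAMP returns $\hat x,\hat z$ exactly, and $\chi_x,\chi_z$ up to $o(1)$. The marginals of $\pi_s$ converge to $\nu_x(\cdot\,|\,h_{1x,i}+b_i(s),Q_{1x}+s)$ and $\nu_z(\cdot\,|\,h_{1z,\mu},Q_{1z})$ in coordinate-averaged $W_2^2$. These convergences hold in probability.*

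*(b) $\lim_{\varepsilon\downarrow0}\liminf_N\mathbb P(\rho\le1-\varepsilon)=1$.*

*(c) Run VAMP for $\pi_{s+\eta}$, starting from the messages $(h_1,Q_1)$ of $\pi_s$. As $\eta\downarrow0$ with $s+\eta$ regular,*

$$\sup_{\varepsilon>0}\ \limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \mathbb P\Big(\frac1N\big\|\hat x_1^{(k)}-\langle x\rangle_{s+\eta}\big\|^2>\varepsilon\Big)\longrightarrow0.$$

The supremum over $\varepsilon$ matters. For a fixed small $\eta$, the error of the full nonlinear algorithm tends to zero outside an event of small probability. The strength $s$ may be arbitrarily small, even when replica symmetry is broken.

## V. An example

Let $AA^\top=I$, $\delta<1$, $p=\delta_{1}+\delta_{-1}$ and $\ell=-\beta(y-z)^2/2$. Let $y$ be i.i.d. and independent of $z_0$, with $\Delta=\mathbb Ey^2>2/(\pi\delta)$. We show that this posterior is not RS for large $\beta$.

A nondegenerate SE fixed point has $Q_{2z}=\beta$, $\hat\chi_{2z}=\beta^2\Delta$, $a_z=0$ and $\hat m_{2z}=\hat m_{1x}=\hat m_{2x}=0$. Write $Q=Q_{2x}$, $v=\hat\chi_{1x}$ and $\chi=\chi_x=\mathbb E\,{\rm sech}^2(\sqrt v\xi)$. Then $Q\chi\le1$, $0\le\hat\chi_{2x}\le\chi^{-2}$, and

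$$v=B_{11}\hat\chi_{2x}+B_{12}\beta^2\Delta,\qquad B_{12}=\frac\delta{(Q+\beta)^2\chi^2},\qquad B_{11}=\frac{(1-\delta)\beta^2}{Q^2}B_{12}.$$

Since $v\chi^2=(\mathbb E\,\xi\tanh(\sqrt v\xi))^2\le2/\pi$, we get $\delta\Delta\beta^2/(Q+\beta)^2\le2/\pi$. Hence $Q\ge c\beta$.

As $\beta\to\infty$, it follows uniformly over fixed points that $\chi\to0$, $v\to\infty$, $v\chi^2\to2/\pi$ and $a_x\to\infty$. The display also gives $B_{11}\ge v\chi^2/(1+\Delta/(1-\delta))$. Therefore $\rho=B_{11}a_x>1$ for large $\beta$, and Theorem 1 excludes RS.

## VI. Summary and conclusion

We connected VAMP, SE and the AT condition to the true mismatched posterior. In the RS phase, VAMP is exact whenever a nondegenerate SE trajectory reaches the nondegenerate equilibrium parameters. Without RS, it is locally exact along Gaussian side information.

RS is a hypothesis in Theorems 1 and 2, and we do not derive it from AT stability. Theorem 3 does not say how to find the warm start. The free energy, unbounded priors, hard constraints in the likelihood, and $\beta=\infty$ are not treated.

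## Appendix A. Freeness and decoupling

We write $\approx$ for a difference tending to zero in probability, using the normalized norm for vectors. We restrict to the likely event that $(x_0,x_0)$ and $(z_0,z_0)$ lie in $[1/C,C]$ and $(y,y)\le C$. A *limit* is a joint subsequential limit in distribution of the scalars and laws under discussion.

If $Q+\kappa>0$, then $g_z=(h+\kappa y+O(1))/(Q+\kappa)$. Each central moment of $\nu_z$ is then bounded uniformly in $(h,y)$, because $\psi$ is Lipschitz.

A matrix on $\mathbb R^N\oplus\mathbb R^M$ is *spectral* if it equals $OY_0O^\top$, where $O={\rm diag}(V,U)$ and the four blocks of $Y_0$ are rectangular diagonal. A matrix is *centered* if both diagonal blocks have trace zero.

**Lemma 1.** *Fix $n$ and $C$. Consider products $J_1\cdots J_n$ of centered matrices of norm at most $C$, alternately diagonal and spectral. Their normalized block traces tend to zero in probability, uniformly over all choices of factors.*

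*Proof.* We use induction, the case $n=1$ being trivial. For odd $n\ge3$, let $\Pi$ project on a block and use cyclicity to merge $J_n\Pi J_1$. This is a centered matrix plus one that is scalar on each block. Both parts give shorter products.

For even $n$, transpose if necessary so that $J_1$ is spectral. First fix the diagonal factors and the matrices $Y_0$. Let $E_{ij}=e_ie_j^\top-e_je_i^\top$, with $i,j$ in one block. Differentiate the $(i,j)$ entry of the product along $O\mapsto e^{\epsilon E_{ij}}O$, and sum over $i,j$. Haar invariance gives, for traces over that block,

$$\sum_{l\ {\rm odd}}\mathbb E\big[\overline{\rm tr}(J_1\cdots J_{l-1})\overline{\rm tr}(J_l\cdots J_n)-\overline{\rm tr}(J_1\cdots J_l)\overline{\rm tr}(J_{l+1}\cdots J_n)\big]=O(1/N).$$

The first term is the desired expectation. The others vanish by induction. The same holds conditionally on $\det U$ and $\det V$.

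An $L$-Lipschitz function on $SO(N)\times SO(M)$, in Frobenius norm, deviates from its mean by $\varepsilon$ with probability at most $2e^{-cN\varepsilon^2/L^2}$ [20]. Here $L=O(N^{-1/2})$. A union bound over an operator-norm net of size $e^{O(N)}$ gives uniformity. ∎

In particular, uniformly over bounded diagonal $D,D'$,

$$\overline{\rm tr}(D'A^\top DA)\approx\mathbb E_\lambda\lambda\;\overline{\rm tr}D\;\overline{\rm tr}D'.\tag{10}$$

**Lemma 2.** *Let $t$ be regular.*

*(a) For a uniformly random $j$, $\tilde X_j^2$ is uniformly integrable as $N\to\infty$. If $t>0$, then $\mathbb Ee^{ct\tilde X_j^2}\le C$.*

*(b) In every limit, two random coordinates of $X$ are independent under $\pi_t$. Moreover, ${\rm avg}_j(F_j(X_j)-\langle F_j\rangle_t)\approx0$ for $\mathcal F_t$-measurable functions with $|F_j'(a)|\le C(1+|a-\hat X_j|)$.*

*(c) The covariance matrices of $x,z,u,w$ under $\pi_t$ have operator norm $o(N)$ in probability.*

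*Proof.* (a) For $t>0$, the vector $(b(t),Ab(t))/t$ estimates $X$ with Gaussian errors of variance at most $C/t$. Conditional Jensen gives the exponential bound. For $t=0$, write $\tilde X=(X-\langle X\rangle_\eta)+(\langle X\rangle_\eta-\langle X\rangle_0)$. By regularity, the second term has small mean square for small $\eta$.

(b) Put $v=e^{i\omega X}$. The observations during $[t,t+\eta]$ provide $X+\mathsf n$, where $\mathsf n$ is Gaussian with covariance at most $CI/\eta$. Hence $\exp(i\omega(X_j+\mathsf n_j)+\omega^2{\rm Var}(\mathsf n_j)/2)$ is an unbiased estimator of $v_j$. By the Gaussian Poincaré inequality, its error variance in any unit direction is at most $C(\omega,\eta)$.

Choose a top eigenvector of ${\rm Cov}_t(v)$. The matrix ${\rm Cov}_t(v)-\mathbb E[{\rm Cov}_{t+\eta}(v)|\mathcal F_t]$ is positive semidefinite, so its trace is at least $\|{\rm Cov}_t(v)\|-C(\omega,\eta)$. Therefore

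$$\limsup_N N^{-1}\int\mathbb E\|{\rm Cov}_t(e^{i\omega X})\|\,D\omega\le r(t+\eta)-r(t).$$

Let $\eta\downarrow0$. By equicontinuity in $\omega$, each of these covariances has norm $o(N)$. Their cross-covariances then have Frobenius norm $o(N)$, which gives pairwise independence. The law of large numbers follows for bounded Lipschitz functions, and then in general by (a).

(c) Split $x_i-\hat x_i$ and $u_\mu-\partial_z\ell(y_\mu,\hat z_\mu)$ into bounded Lipschitz parts and remainders of small mean square. By (b), the bounded parts have covariance of Frobenius norm $o(N)$. Multiplication by $A$ and $A^\top$ handles $z$ and $w$. ∎

## Appendix B. Integration by parts over rotations

We use right rotations $A\mapsto Ae^\Omega$ and left rotations $A\mapsto e^\Omega A$, with $\Omega=P\Omega P$ antisymmetric. Here $P$ projects orthogonally to the *frozen* vectors, which are $x_0$ on the right and $z_0$ on the left. Given $(S,x_0,z_0,y)$, the law of $A$ is invariant under these rotations.

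Consider a vector $f$ depending on $A$, the frozen data, $b(t)$, finitely many replicas, and independent noise. Call it *tame* if $\|f\|\le C\sqrt N$ and its derivative along a rotation has the form

$$df=\sum_rL_r\Omega v_r,$$

with boundedly many terms, $\|L_r\|\le C$ and $\|v_r\|\le C\sqrt N$. When $f$ lies in the rotated space, set $\mathsf T_f=\sum_r\overline{\rm tr}(L_r)v_r$.

The vectors $x^a,z^a,u^a,w^a$ are tame. Tameness is preserved by polynomials in $A,A^\top$ and by smooth coordinatewise Lipschitz maps. For example, on the right,

$$dW=W\Omega-\Omega W,\qquad dw=-\Omega w+A^\top{\rm diag}(\partial_z^2\ell)A\Omega x.\tag{11}$$

**Lemma 3.** *Let $f,g$ be tame functions of $n$ replicas of $\pi_t$. Put $I(x)=(w,Pf)(x,Pg)-(w,Pg)(x,Pf)$ on the right, and replace $(w,x)$ by $(u,z)$ on the left. Let*

$$\Xi=(\mathsf T_f,Pg)-(\mathsf T_g,Pf)+\sum_{a=1}^nI(x^a)-(n-1)\langle I\rangle_t-\langle I\rangle_0,$$

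*where the brackets average only the argument of $I$. Then $\mathbb E[\Psi\Xi]\to0$ for every polynomial $\Psi$ in inner products of tame vectors, with bounded frozen coefficients. In particular, $\Xi\approx\Psi$ implies $\Xi\approx0$.*

*Proof.* Relative to a measure not depending on $A$, the density of $(b,x^1,\dots,x^n)$ is

$$\varrho=Z_0^{-1}Z_t^{1-n}\prod_a e^{H(x^a)+b\cdot x^a-t\|x^a\|^2/2}.$$

Let $\partial_{ij}$ differentiate in the direction $PE_{ij}P$. By invariance, $\sum_{ij}\partial_{ij}(\Psi f_ig_j\varrho)$ integrates to zero.

The operator $\sum f_ig_j\partial_{ij}$ differentiates in the direction $P(fg^\top-gf^\top)P$, of norm $O(N)$. On the right, it sends $\Psi$ to $O(N)$ and $H(x)$ to $N^2I(x)$. Also,

$$\sum_{ij}(LPE_{ij}Pv)_i\,g_j={\rm tr}(L)\,v^\top Pg+O(N).$$

The derivative of $g$ gives the corresponding term with the opposite sign. Divide by $N^2$. The left case is identical, with $M$ in place of $N$. ∎

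We may also freeze $(x^a,z^a)$, or $(x^a,z^a,u^a,w^a)$, for finitely many replicas. The same proof applies after conditioning the Haar matrices on $Ax^a$ and then on $A^\top u^a$.

Let $t$ be regular and write $\Delta v=v^1-v^2$. Take $g=\Delta x$ or $g=\Delta z$. By Lemma 2(c), $g$ is asymptotically orthogonal to vectors that are conditionally independent of replicas 1 and 2. So only $I(x^1)$ and $I(x^2)$ survive among the $I$ terms. Lemma 2(b) gives $(\Delta x,x^1)\approx\chi_x$ and $(\Delta x,w^1)\approx\gamma$, with opposite signs for replica 2. Thus

$$\chi_x(\Delta w+Q_{1x}\Delta x,f)+(\mathsf T_f,\Delta x)\approx0,\qquad \chi_z(\Delta u-Q_{1z}\Delta z,f)+(\mathsf T_f,\Delta z)\approx0.\tag{12}$$

This requires the traces in $\mathsf T_f$ to be approximable by polynomials $\Psi$. In every use below, that follows from Lemma 1.

## Appendix C. The messages of a state

Put $d=\mathbb E_\lambda\lambda\,\langle{\rm avg}(-\partial_z^2\ell)\rangle_t$ and $\sigma^2=d-Q_{1x}$.

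**Lemma 4.** *Let $t$ be regular.*

*(a) With probability tending to one, $\chi_x,\chi_z\ge c$. For continuous $\varphi$, $(\tilde x,K\varphi(W)\tilde x)\approx\mathbb E_\lambda\varphi$.*

*(b) In every limit, a random site has $x_i\sim\nu_x(\cdot\,|\,h_{1x,i}+b_i,Q_{1x}+t)$ under $\pi_t$. The variable $w_i+Q_{1x}x_i-h_{1x,i}$ is $\mathcal N(0,\sigma^2)$ and independent of $x_i$. The pairs $(x_i,w_i)$ at two random sites are independent.*

*(c) If $t>0$, every limit is almost surely nondegenerate. On the nondegenerate event, the conclusions of Theorem 3(a) hold, also when $t=0$.*

*Proof.* (a) Given the other coordinates, $x_i$ has density at least $e^{-C(1+t+|w_i|+|b_i|)}$ with respect to $p$. Jensen's inequality gives $\chi_x\ge c$.

For polynomial $\varphi$, apply (12) to $f=\varphi(W)x^1$ on the right and to $Af$ on the left. Here $\mathsf T_f\approx(\mathbb E_\lambda\varphi)x^1-f$ and $\mathsf T_{Af}=Af$, so

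$$(Q_{2x}\Delta x-\Delta w,f)\approx\mathbb E_\lambda\varphi,\qquad \chi_z(\Delta w+Q_{2z}W\Delta x,f)\approx0.$$

For $\varphi=\lambda$, the first left side is $O(\|\Delta z\|/\sqrt N)$. This gives $\chi_z\ge c$. Divide the second identity by $\chi_z$, add it to the first, and use Lemma 2(c). Polynomial approximation finishes (a).

(b) For smooth compactly supported $F$, define

$$\begin{aligned}\mathcal S_i&=(\Delta w_i+Q_{1x}\Delta x_i)F-\sigma^2(\partial_{w^1}-\partial_{w^2})F,&F&=F(x_i^1,w_i^1,x_i^2,w_i^2),\\ \mathcal S_\mu&=(\Delta u_\mu-Q_{1z}\Delta z_\mu)F+(\partial_{z^1}-\partial_{z^2})F,&F&=F(z_\mu^1,z_\mu^2).\end{aligned}$$

Each is a bounded linear combination of bounded smooth functions. In (12), let $f$ be $F$ times one of these functions evaluated at replicas 3 and 4. Using (10) and (11), and summing, we obtain $(\mathcal S(x^1,x^2),\mathcal S(x^3,x^4))\approx0$. Squaring and averaging gives

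$$\|\langle\mathcal S\mathcal S^\top\rangle_t\|_F=o(N).\tag{13}$$

Hence $\langle\mathcal S_iG(x^1_j,w^1_j)\rangle_t\approx0$ for random $i,j$ and bounded $G$.

Put $\mathsf r_i=w_i+Q_{1x}x_i-h_{1x,i}$, which has mean zero. Pass to a limit and remove the cutoff in replica 2. Bounded second moments justify this, and we get

$$\langle(\mathsf r_iF-\sigma^2\partial_wF)(x_i,w_i)\,G(x_j,w_j)\rangle=0.$$

By Stein's characterization, $\sigma^2\ge0$ and $\mathsf r_i\sim\mathcal N(0,\sigma^2)$ is independent of $(x_i,x_j,w_j)$. Lemma 2(b) now gives independence of the two pairs.

It remains to identify the law of $x_i$. Rotational invariance gives $\mathbb E\sum_\mu|A_{\mu i}|^3=O(N^{-1/2})$. Let $w_i^0$ be $w_i$ evaluated at $x_i=0$. For random $i$, Taylor's formula and (10) give $w_i^0\approx w_i+d\,x_i$. They also show that the law of $x_i$ given the other coordinates is within $o(1)$, in total variation, of $\nu_x(\cdot\,|\,w_i^0+b_i,d+t)$.

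In the limit, this is the law of $x_i$ given $w_i^0$. Conversely, given $x_i$, we have $w_i^0\sim\mathcal N(h_{1x,i}+\sigma^2x_i,\sigma^2)$. Bayes' formula gives the stated marginal, since $d-\sigma^2=Q_{1x}$. If $\sigma=0$, the conclusion is immediate.

(c) Let $\varsigma$ be a limit of the spectral measure of $W$ at $\tilde x/\sqrt N$. By (a), $K_\lambda\varsigma(d\lambda)$ is the law of $\lambda$. Thus $K_\lambda>0$ almost everywhere.

For $t>0$, the estimator $b(t)/t$ gives $\mathbb E[{\rm Cov}_t(x)|A]\preceq I/t$. Therefore $\mathbb E[1/K_\lambda]\le1/t$ for almost every fixed $\lambda$. Fatou's lemma extends this to $\lambda_\pm$. Since $K_\lambda$ is affine, it is almost surely positive on $[\lambda_-,\lambda_+]$. Whenever it is positive there, (a) gives the trace identities for $\chi_x,\chi_z$.

For a random $z$ site, (13) and the same cutoff argument show that the limiting marginal $\nu$ solves

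$$\nu'=(\partial_z\ell-Q_{1z}z+h_{1z})\nu$$

in distributions. Hence $\nu=\nu_z$, and integrability forces $Q_{1z}+\kappa\ge0$. Equality would make $\log\nu$ Lipschitz, contradicting Lemma 2(a) when $t>0$. Finally, on the nondegenerate event $|\hat z_\mu-g_z|$ is bounded. Lemma 2(a) then upgrades convergence to averaged $W_2^2$. ∎

This proves Theorem 3(a).

## Appendix D. Two times and the AT condition

Fix regular times $s<t=s+\eta$ and take a limit, including the empirical laws for the sample $x$ that generates $b$. Work on the event that time $s$ is nondegenerate. Set

$$\tau=\big(Q_{1x}(t)-Q_{1x}(s)+\eta,\ \ Q_{1z}(t)-Q_{1z}(s)\big).$$

**The fields evolve by scalar Gaussian channels.** Pairwise independence transfers Lemma 4(b) to empirical laws. Thus, for $t'\in\{s,t\}$,

$$w+Q_{1x}(t')x-h_{1x}(t')=\sigma_{t'}\xi_{t'},$$

where $\xi_{t'}$ is standard normal and independent of $x$ and the fields up to $t'$. The variable $G=b(t)-b(s)-\eta x$ is $\mathcal N(0,\eta)$. It is independent of $x$, $\xi_s$ and the fields at $s$. By Lemma 2(b), $d$ is the same at both times. With $\bar h=h_{1x}+b$,

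$$\bar h(t)-\bar h(s)-\tau_xx+\sigma_t\xi_t=G+\sigma_s\xi_s.$$

Divide conditional characteristic functions and use $\eta+\sigma_s^2-\sigma_t^2=\tau_x$. This shows that $\tau_x\ge0$ and that $\bar h(t)-\bar h(s)\sim\mathcal N(\tau_xx,\tau_x)$ given $(x,\bar h(s))$.

For $z$, condition on $(y,h_{1z}(s))$. The time-$s$ marginal is the average of the time-$t$ marginal. Let $\Lambda_s,\Lambda_t$ be their log normalizers, and put $\mathsf h=h_{1z}(t)-h_{1z}(s)$. Then $\mathbb Ee^{z\mathsf h+\Lambda_s-\Lambda_t}=e^{\tau_zz^2/2}$. Uniqueness of Laplace transforms gives $\tau_z\ge0$ and $\mathsf h\sim\mathcal N(\tau_zz,\tau_z)$ given $z$.

**A fixed-point equation.** Let $e_\alpha(v)$ be the site-averaged minimum mean squared error of a Gaussian channel of strength $v$, with the time-$s$ marginal as prior. We have shown that $\chi_\alpha(t)=e_\alpha(\tau_\alpha)$.

If $M_j$ is the $j$-th posterior central moment, then $e'=-\mathbb EM_2^2$ and $e''=\mathbb E[2M_2^3-M_3^2]$ [21]. Hence $e''$ is bounded, $(1/e)'\ge1$, and

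$$0\le\tau_\alpha\le1/\chi_\alpha(t)-1/\chi_\alpha(s).\tag{14}$$

Let $\mathcal G$ be the map $Q_2\mapsto Q_1$ defined by (3) and (4). Its Jacobian is $B$. With $\mathbf e=(1,0)^\top$, Lemma 4(c) gives $\tau=\Phi_\eta(\tau)$, where

$$\Phi_\eta(\tau)=\eta\mathbf e-Q_1(s)+\mathcal G\Big(Q_2(s)+\eta\mathbf e+\Big[\frac1{e_\alpha(\tau_\alpha)}-\frac1{\chi_\alpha(s)}-\tau_\alpha\Big]_\alpha\Big).\tag{15}$$

This map is monotone and $\Phi_0(0)=0$. At the origin, $\partial_\tau\Phi=\mathcal M$, and $\partial_\eta\Phi=(I+B)\mathbf e$ has positive entries.

**Stability.** Choose regular $t_n\downarrow s$. Lemma 2(b) gives $\chi_\alpha(s)-\chi_\alpha(t_n)\approx(v,v)$ with $v=\hat\alpha(t_n)-\hat\alpha(s)$. The limiting expectation is at most $C(r(t_n)-r(s))$. By (14) and Fatou's lemma, almost surely $\tau\to0$ along a subsequence.

Normalize $(\tau,\eta)$ to unit length and pass to a further subsequence in (15). We obtain a nonzero $(\tau^*,\eta^*)\ge0$ with

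$$\tau^*=\mathcal M\tau^*+\eta^*(I+B)\mathbf e.$$

If $\eta^*>0$, then $\mathcal M\tau^*<\tau^*$ in both entries, so $\rho<1$. If $\eta^*=0$, then $\tau^*$ is a nonnegative eigenvector with eigenvalue one. The matrix $\mathcal M$ is irreducible or has rank at most one, so $\rho=1$. Thus

$$\rho\le1\quad\text{at every regular time, on the nondegenerate event.}\tag{16}$$

If $r$ is differentiable at $s$, Fatou's lemma gives a subsequence with $\tau=O(\eta)$. Then $\eta^*>0$ and $\rho<1$. Monotone functions are differentiable almost everywhere, which proves Theorem 3(b).

## Appendix E. State evolution and the warm start

We treat both initializations together. The cold case is the known SE, and the warm case is what Theorem 3(c) needs. We run the algorithm with its scalars replaced by their predicted values. By induction and continuity, this changes each iterate by $o(\sqrt N)$.

In the warm case, the predicted scalars are given by $\tau^{(1)}=\eta\mathbf e$, $\tau^{(k+1)}=\Phi_\eta(\tau^{(k)})$ and $Q_1^{(k)}=Q_1(s)+\tau^{(k)}-\eta\mathbf e$. Here $\Phi_\eta$ is computed from the empirical data at time $s$. Let $x^1$ be the sample generating $b$. We also use a second run, independent given $\mathcal F_s$, driven by $x^2$.

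Call a vector a *noise* if it is asymptotically orthogonal to the following background:

- in the cold case, $x_0$ or $z_0$;
- in the warm case, $x^1$ or $z^1$, and every $\mathcal F_s$-measurable vector of norm $O(\sqrt N)$.

Stack the $x$ and $z$ blocks, and let scalars act blockwise.

**Lemma 5.** *For $j=1,2$, we have $h_j^{(k)}=\mathsf m_j+\mathsf n_j$, where $\mathsf n_j$ is a noise with block mean squares $\approx v_j$. Here*

$$\text{cold: }\ \mathsf m_j=\hat m_j^{(k)}X_0,\ \ v_j=\hat\chi_j^{(k)};\qquad \text{warm: }\ \mathsf m_j=h_j(s)+v_jX^1,\ \ v_j=Q_j^{(k)}-Q_j(s).$$

*The empirical law of $\mathsf n_1$ converges in $W_2$ to a centered Gaussian law. In the cold case it is independent of $(X_0,y)$. In the warm case it is independent of the time-$s$ fields, $y$, $X^1$, the new observation noise, and the second run's corresponding variables.*

*Proof.* The claim for $h_1^{(1)}$ holds by initialization. We proceed by induction.

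*Step 1: factorized part.* The cold case follows from Gaussian integration by parts and (3). In the warm case the denoiser is the Bayes estimator for a channel of strength $\tau^{(k)}$. With $\chi'=e(\tau^{(k)})$,

$$\mathsf n_2=(\hat X_1^{(k)}-X^1)/\chi'+\tilde X^1/\chi(s)-\mathsf n_1.$$

The squares of its coordinates are uniformly integrable. It has empirical conditional mean zero given the time-$s$ site data. Hence its two copies are asymptotically orthogonal, which gives $\|\mathbb E[\mathsf n_2\mathsf n_2^\top|\mathcal F_s]\|=o(N)$.

The error $\hat X_1^{(k)}-X^1$ has mean square $\chi'$. Its inner product with $\tilde X^1$ is $-\chi'$, and with $\mathsf n_1$ it is $v_1\chi'$. So $\mathsf n_2$ is a noise with mean square $1/\chi'-1/\chi(s)-v_1=v_2$.

*Step 2: derivatives.* Hold the initialization and the scalars fixed. We have $h_1^{(k+1)}=Y_kh_2^{(k)}$ with $Y_k$ spectral. Also $dh_2^{(k)}=D_k\,dh_1^{(k)}$, where $D_k={\rm diag}(g'/\chi_1-1)$. Both matrices are centered up to $o(1)$.

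Let $\epsilon=-1$ on the right and $\epsilon=1$ on the left. A spectral matrix has derivative $\epsilon(\Omega Y-Y\Omega)$. Expand by the chain rule, and use Lemma 1 to discard alternating products. In the rotated block, this gives

$$\mathsf T_{h_2}\approx0,\qquad \mathsf T_{Yh_2}\approx\epsilon\big(Yh_2-\overline{\rm tr}(Y)h_2\big),\qquad \mathsf T_{F(h_1)}\approx\epsilon\,{\rm avg}(F')\,h_1,\tag{17}$$

where $h_2=h_2^{(k)}$ and $h_1=h_1^{(k+1)}$. The function $F$ may also depend on frozen site data. Dependence on the second run adds a term of the same form.

For the test vectors $f$ used in Step 3, we claim

$$(\mathsf T_f,\mathsf n_2)\approx0,\qquad (\mathsf T_f,\mathsf n_1^{(k+1)})\approx\epsilon(f,\mathsf n_1^{(k+1)}),\tag{18}$$

as soon as the vector $g=\mathsf n_2$ or $g=\mathsf n_1^{(k+1)}$ in question is known to be a noise. In the cold case, this is Lemma 3 with $t=n=0$.

In the warm case, add replicas $x^3,\dots,x^n$ of $\pi_s$. Replace the thermal averages in (8) by empirical averages over them. This gives vectors $f_n,g_n$. As $N\to\infty$ and then $n\to\infty$, they approach $f,g$, and the errors in (17) vanish.

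Freeze $(x^a,z^a)$ for $a\le n$, and $(u^a,w^a)$ for $3\le a\le n$. Restrict to the frozen event that the scalars lie in a large compact nondegenerate set. Now $f_n,g_n$ are tame, the initialization is frozen, and $I(x^a)=0$.

All frozen vectors except $X^1$ are conditionally independent of $g$ given $\mathcal F_s$. So the noise $g$ is asymptotically orthogonal to their span. The squared normalized distance of each block of $X^1$ from that span is at least $\chi(s)-o(1)$. Therefore $Pg\approx g$.

Write $|\cdot|$ for the normalized norm. On the right, Lemma 2(c) now gives

$$|\langle I\rangle_0|+(n-1)|\langle I\rangle_s|\le C\big(1+n|P\hat x|\,|P\hat w|\big)|g_n-g|+o(1),$$

and the left case is the same. The projection $P$ annihilates the empirical means. Hence $n|P\hat x||P\hat w|$ is bounded in $L^2$, uniformly in $n$ and $N$. The right side vanishes in the double limit. Lemma 3, with $\Psi$ the difference of the two sides of (18) for $f_n,g_n$, proves (18).

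*Step 3: Gaussian part.* In (18), take $f=YX_0$ in the cold case and $f=YX^1$ in the warm case. Then $\mathsf T_f=\epsilon f$, so spectral images of $\mathsf n_2$ are noises. Next, $f=Yh_2$ gives $(Y\mathsf n_2,\mathsf n_2)\approx\overline{\rm tr}(Y)v_2$ in each block. It follows that $Y_k\mathsf n_2$ has block mean squares $Bv_2$, with $B$ evaluated at iteration $k$.

Write $\mathsf n_1^{(k+1)}=Y_k\mathsf n_2+\mathsf n'$, and let $\hat m_W=\hat m_{2x}I+\hat m_{2z}W$. In the cold and warm cases respectively, the $x$ block of $\mathsf n'$ is

$$\frac1{\chi_{2x}}\Big(K_k^{-1}\hat m_W-\frac{m_{2x}}{T_x}\Big)x_0,\qquad \Big(\frac1{\chi_x(s)}-\frac{K_k^{-1}K(s)}{\chi_{2x}}\Big)\tilde x^1,$$

with $m_{2x}$ given by (4). The $z$ block is $A$ times the same expression, with $\chi,m,T$ replaced by their $z$ versions.

In the cold case use $(x_0,\varphi(W)x_0)\approx T_x\mathbb E_\lambda\varphi$, and in the warm case use Lemma 4(a). These show that $\mathsf n'$ is a noise with mean squares $v_1^{(k+1)}-Bv_2$. It is asymptotically orthogonal to $Y_k\mathsf n_2$, so $\mathsf n_1^{(k+1)}$ is a noise of the stated size.

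Finally, let $f$ be a smooth compactly supported function $F$ of $\mathsf n_1^{(k+1)}$ and the other variables listed in the lemma. Then (17) and (18) give ${\rm avg}(\mathsf n_1F)\approx v_1\,{\rm avg}(\partial_{\mathsf n_1}F)$. This is Stein's identity. The second moments match, so convergence holds in $W_2$. ∎

**Proof of Theorem 3(c).** Let $\tau$ be the true increment from Appendix D. Monotonicity of (15) gives $\eta\mathbf e\le\tau^{(k)}\le\tau$.

By parts (a) and (b), outside an event of arbitrarily small probability, the scalars lie in a compact nondegenerate set and $\rho\le1-\varepsilon_0$. By (14), $\tau\to0$ in probability as $\eta\downarrow0$. These bounds are uniform over limits. On $[0,\tau]$, the Jacobian of $\Phi_\eta$ is then bounded entrywise by a matrix of spectral radius below $1-\varepsilon_0/2$. Hence $\tau^{(k)}\to\tau$ at a uniform geometric rate.

By Lemma 5, $\|x^1-\hat x_1^{(k)}\|^2/N\approx e_x(\tau_x^{(k)})$. The iterate is $\mathcal F_{s+\eta}$-measurable, so conditioning gives

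$$N^{-1}\big\|\hat x_1^{(k)}-\langle x\rangle_{s+\eta}\big\|^2\approx e_x(\tau_x^{(k)})-e_x(\tau_x).$$

The right side tends to zero as $k\to\infty$. ∎

## Appendix F. Proofs of Theorems 1 and 2

Now $t=0$ is regular, and only $x_0,z_0$ are frozen. In each block, define

$$\Gamma_j(v)=(Ph_j,v)-\hat\chi_j(\tilde X^1,v),\qquad \Gamma=\Gamma_1+\Gamma_2.$$

By (8), (9) and Lemma 2, we have $\Gamma_j(X_0)\approx\Gamma_j(X^1)\approx0$ and $\Gamma(w^1)\approx\hat\chi_{1x}$.

Let $f$ depend on replica 1 only. Apply Lemma 3 with $g=x^2$ or $g=z^2$, using a third replica to write $\langle I\rangle_0\approx I(x^3)$. This gives

$$\begin{aligned}\chi_x(Ph_{1x},f)+(P\hat x,\hat x)(\tilde w^1,f)-(P\hat x,\hat w)(\tilde x^1,f)+(\mathsf T_f,P\hat x)&\approx0,\\ -\chi_z(Ph_{1z},f)+(P\hat z,\hat z)(\tilde u^1,f)-(P\hat z,\hat u)(\tilde z^1,f)+(\mathsf T_f,P\hat z)&\approx0.\end{aligned}$$

Eliminating $\tilde w^1$ and $\tilde u^1$ by (12) yields

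$$\Gamma_1(f)\approx\epsilon\,\Gamma(\mathsf T_f).\tag{19}$$

We work on the nondegenerate event. For cold-start iterates, put $C_j^{(k)}=\Gamma(h_j^{(k)})$.

**Gaussian fields.** Write $h=h_{1\alpha}$, $h'=h_{1\alpha}^{(k)}$ and $C_1=C_{1\alpha}^{(k)}$. For Theorem 1, set $\omega'=0$ below, so that no iterate appears.

For $\alpha=x$, use $f=G(x_0)\exp(i\omega(w^1+Qx^1)+i\omega'h')$ in (19), with $G$ bounded and continuous. The identity is equicontinuous in $Q$, so we may substitute $Q=Q_{1x}$. Take the thermal average and use (10), (11), (17) and Lemma 4(b). In the limiting empirical law, with $\phi(h)=e^{i\omega h}$,

$$\mathbb E\,Ge^{i\omega'h'}\big[(h-\hat m_{1\alpha}\alpha_0-i\omega'C_1)\phi(h)-\hat\chi_{1\alpha}\phi'(h)\big]=0.\tag{20}$$

For $\alpha=z$, use $f=G(z_0,y)F(z^1)e^{i\omega'h'}$. Since $\partial_h\int F\,d\nu_z={\rm Cov}_{\nu_z}(z,F)$, we obtain (20) with $\phi(h)=\int F\,d\nu_z$.

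Conditionally on $(z_0,y)$, it therefore holds for $\phi(h)=e^{hz-\Lambda(h)}$ and almost every real $z$. The log normalizer $\Lambda$ grows quadratically, so the identity extends analytically to imaginary $z$. Fourier inversion gives it for all smooth compactly supported $\phi$, and hence for $e^{i\omega h}$.

Equation (20) is a first-order differential equation in $\omega$ for the conditional characteristic function. It shows that $h-\hat m_{1\alpha}\alpha_0$ is $\mathcal N(0,\hat\chi_{1\alpha})$ and independent of the site data. Together with Lemma 5, it shows that $(h,h')$ is conditionally jointly Gaussian, with covariance $C_1$. For $k=1$, this holds directly with $C_1=0$.

The convergence of $h_{1z}$ also holds in $W_2$. Indeed,

$$(Q_{1z}+\kappa)\hat z=Ph_{1z}+\hat m_{1z}z_0+\kappa y+\langle\partial_z\psi\rangle_0.$$

Take the inner product with $Ph_{1z}$. By (9), $(Ph_{1z},\hat z)=\chi_z\hat\chi_{1z}$, which is also its value under the limiting Gaussian law. The last three terms converge by uniform integrability. So $(Ph_{1z},Ph_{1z})$ converges to the Gaussian second moment. Lemma 4 now gives the factorized SE equations, and (3) holds by construction.

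**Gaussian part.** For any $f\in\mathbb R^N$,

$$(K\hat x,f)=(\hat m_Wx_0,f)+(Ph_{2x},f)+\delta(Ph_{2z},Af).\tag{21}$$

For $f=\varphi(W)x_0$ or $f=\varphi(W)x^1$, equation (19) gives $\Gamma_2(f)\approx\Gamma_2(Af)\approx0$. With Lemma 4(a), we get

$$(K\hat x,\varphi x_0)\approx T_x\mathbb E_\lambda[\hat m_\lambda\varphi],\qquad (K\hat x,\varphi\hat x)\approx(\hat m_Wx_0,\varphi\hat x)+\mathbb E_\lambda[\hat\chi_\lambda\varphi/K_\lambda].$$

These extend to continuous $\varphi$ and give (4) and its $z$ versions. So the limit is an SE fixed point, and $\rho\le1$ by (16).

**Excluding degeneracy.** Let $\delta<1$, so $\mathbb P(\lambda=0)\ge1-\delta$. Recall that $K_\lambda\varsigma$ is the law of $\lambda$. This gives $Q_{2x}>0$ and $\chi_x\ge\mathbb E_\lambda[1/K_\lambda]>(1-\delta)/Q_{2x}$. Hence $\delta\chi_zQ_{1z}=\delta-1+\chi_xQ_{2x}>0$.

If $\ell$ is concave, then $\gamma\le0$, so $Q_{2z}\ge0$ and $K_{\lambda_+}>0$. If $\mathbb E_\lambda[1/(\lambda_+-\lambda)]=\infty$, then $K_{\lambda_+}=0$ would contradict $\chi_x<\infty$. This proves Theorem 1. ∎

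**Convergence of the iterates.** Apply (17), (19) and (21) to $f=\varphi(W)\hat x_2^{(k)}$. With Lemma 5, we obtain

$$(K\hat x,\varphi\hat x_2^{(k)})\approx\mathbb E_\lambda\Big[\varphi\,\frac{T_x\hat m_\lambda\hat m_\lambda^{(k)}+C_{2x}^{(k)}+\lambda C_{2z}^{(k)}}{K_\lambda^{(k)}}\Big].\tag{22}$$

The algorithm gives $\hat X_1^{(k)}=\chi_1^{(k)}(h_1^{(k)}+h_2^{(k)})$ and $\hat X_2^{(k)}=\chi_2^{(k)}(h_1^{(k+1)}+h_2^{(k)})$. Also $\Gamma(v)\approx(P\hat X,v)/\chi$ for vectors that do not depend on replicas. Thus joint Gaussianity determines $C_2^{(k)}$ from $C_1^{(k)}$, and (22) determines $C_1^{(k+1)}$. All these quantities therefore have deterministic limits.

Put $\varepsilon_j^{(k)}=\hat\chi_j-C_j^{(k)}$. Since SE converges to $\theta$, these relations become, as $k\to\infty$,

$$\varepsilon_2^{(k)}=\Theta(\varepsilon_1^{(k)})+o(1),\qquad \varepsilon_1^{(k+1)}=B\varepsilon_2^{(k)}+o(1).\tag{23}$$

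Here

$$\Theta_\alpha(\varepsilon)=\chi_\alpha^{-2}\,\mathbb E\big[g_\alpha(h)^2-g_\alpha(h)g_\alpha(h')\big]-\varepsilon,$$

where $h,h'$ have the fixed-point law and conditional covariance $\hat\chi_{1\alpha}-\varepsilon$. Up to $o(1)$, the argument lies in $[0,2\hat\chi_{1\alpha}]$.

Expand in Hermite polynomials and use $1-c^n\le n(1-c)$ for $c\in[-1,1]$. This gives $\Theta_\alpha(\varepsilon)\le a_\alpha\varepsilon$. The inequality is strict for $\alpha=x$ and $\varepsilon>0$, because $g_x$ is not affine.

Let $\bar\varepsilon=\limsup_k\varepsilon_1^{(k)}$, taken componentwise. Suppose that $\bar\varepsilon_x>0$. Then (23) gives $\bar\varepsilon\le B\,{\rm diag}(a',a_z)\bar\varepsilon$ for some $0\le a'<a_x$. That matrix has spectral radius at least one. Since $B_{12},B_{21}>0$, raising $a'$ to $a_x$ strictly increases a positive spectral radius. This contradicts $\rho\le1$.

Hence $\varepsilon_{1x}^{(k)}\to0$. All three of $(\hat x,\hat x)$, $(\hat x,\hat x_1^{(k)})$ and $(\hat x_1^{(k)},\hat x_1^{(k)})$ tend to $q_x$. This proves Theorem 2. ∎
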